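# Policy Optimization with Arbitrary Bandit Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization treats a Markov decision process (MDP) as a collection of bandit problems, one per state. With adversarial costs, bandit feedback and unknown transitions, however, its rate-optimal guarantees are tied to particular update rules and to finite or linear action sets. We show that any bandit algorithm can be used. Consider an MDP with $S$ states, horizon $H$, an arbitrary action set, unknown transitions and obliviously chosen costs. Suppose a bandit algorithm has high-probability regret $R(n)\ge\sqrt n$ on the one-step problems of this MDP, with $R(n)/\sqrt n$ nondecreasing. Using it as a black box, we obtain expected regret $\tilde O(H^{13/2}\,S\,R(K/S))$ over $K$ episodes. The bandit algorithm need not change slowly, no transition model is estimated, no reachability assumption is made, and only the total cost of each episode is observed. The quantity $S\,R(K/S)$ is the regret of $S$ unrelated bandit problems, and in general it cannot be improved.

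## 1 Introduction

Policy optimization (PO) improves a policy by solving a separate problem over the actions at every state. Shani et al. (2020) gave the first regret bounds for PO with unknown transitions and bandit feedback: $\sqrt K$ for stochastic costs and $K^{2/3}$ for adversarial costs. They argued that this state-by-state structure is what allows PO to scale, and asked whether it carries a statistical price.

For finite action sets the price is now known to be small. Luo et al. (2021) obtained $\sqrt K$ regret, and Kulkarni et al. (2026) and Levy et al. (2026) obtained $\mathrm{poly}(H)\sqrt{SAK}$. These analyses look inside the local learner. They use its importance weights and its regularizer, and the bounds with optimal dependence on $S$ also need its action distribution to move slowly. They therefore leave open whether the decomposition itself is sound: *if the one-step problems can be learned, can the MDP be learned at the same rate?*

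The question matters most when the action set is rich. The transitions may then be far too complex to estimate, even though every one-step problem has low regret. We answer it affirmatively, up to factors polynomial in $H$ and $\log K$.

1. We give a black-box reduction that turns bandit regret $R(n)$ into MDP regret $\tilde O(H^{13/2}S\,R(K/S))$, for every action set and with no stability assumption (Section 6).
2. We derive bounds for several action structures, and a lower bound with the same dependence on $S$ and $K$ (Section 7). For example, suppose each state emits a context on which costs and transitions depend arbitrarily, and the agent chooses among $A$ arms. We compete with every assignment of rules from a class $\Pi$ to the states, with regret $\tilde O(\mathrm{poly}(H)\sqrt{SAK\log|\Pi|})$.

**Table 1.** PO with unknown transitions. Horizon factors, logarithms and lower-order terms are omitted. (*) Discounted MDPs in which every policy mixes and visits every state; only the dependence on time is shown.

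| Work | Regret | Costs | Feedback | Actions | Local learner |
|---|---|---|---|---|---|
| Shani et al. (2020) | $S\sqrt A\,K^{2/3}$ | Adv. | Bandit | Finite | Mirror descent |
| Luo et al. (2021) | $S\sqrt{AK}$ | Adv. | Bandit | Finite | Mirror descent |
| Kash et al. (2024) (*) | $\sqrt K$ | Sto. | Bandit | Finite | Any slowly changing one |
| Tiapkin et al. (2025) | $\sqrt{SAK}$ | Adv. | Full | Finite | Any |
| Kulkarni et al. (2026); Levy et al. (2026) | $\sqrt{SAK}$ | Adv. | Bandit | Finite | Specific, slowly changing |
| **This paper** | $S\,R(K/S)$ | Adv. | Bandit | **Any** | **Any** |

## 2 Preliminaries

**Adversarial MDPs.** The state space has $S$ elements, the action set $\mathcal A$ is a standard Borel space, and every episode starts at $s_1$. Taking action $a$ in state $s$ at step $h$ of episode $k$ produces a triple $(C,O,s')\sim M_h^k(\cdot\mid s,a)$. Here $C\in[0,1]$ is a cost with mean $c_h^k(s,a)$, $O$ is an optional side observation, and $s'$ is the next state.

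The kernels $M_h^k$ are unknown and fixed in advance. They may vary arbitrarily with $k$, except that the law $p_h(\cdot\mid s,a)$ of $s'$ does not depend on $k$. The agent sees the states, the side observations and the total cost of each episode. For a Markov policy $\pi^*$ with value $V_1^{k,\pi^*}(s_1)$ in episode $k$, let
$$\mathrm{Regret}(K;\pi^*)=\mathbb E\Big[\sum_{k=1}^K\sum_{h=1}^HC_h^k\Big]-\sum_{k=1}^KV_1^{k,\pi^*}(s_1).$$

**Bandit learners.** A *one-step problem* at $(h,s)$ answers an action $a$ with $(O,Y)$, where
$$Y=\alpha C+Z,\qquad (C,O,s')\sim M_h^k(\cdot\mid s,a).$$
It is specified by $k$, by $\alpha\in[0,1]$, and by a law for $Z\in[0,1-\alpha]$ that depends only on $s'$. Its mean loss thus has the form of a $Q$-function, $f(a)=\alpha c_h^k(s,a)+p_h(\cdot\mid s,a)V$. For a distribution $\pi$ we write $f(\pi)=\mathbb E_{a\sim\pi}f(a)$.

A *bandit algorithm* maps its past observations to a distribution $\pi_j$ over $\mathcal A$, which we may store and sample from repeatedly. An adaptive adversary then picks a one-step problem with mean loss $f_j$. An action $a_j\sim\pi_j$ is drawn, and the algorithm receives $(a_j,O_j,Y_j)$. Throughout, $\delta=K^{-10}$.

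**Assumption 1.** We are given $\rho\ge1$ and, for each $(h,s)$, a bandit algorithm $\mathsf{Alg}$ with the following property. Against every such adversary, with probability at least $1-\delta$,
$$\sum_{j=1}^n\big(f_j(\pi_j)-f_j(\pi_h^*(\cdot\mid s))\big)\le\rho\sqrt n\qquad\text{for all }n\le K/S.$$

Fixed-horizon guarantees take this form after doubling and a union bound. A regret bound $R(n)$ with $R(n)/\sqrt n$ nondecreasing gives $\rho=R(K/S)/\sqrt{K/S}$.

**Notations and definitions.** The symbol $\tilde O$ hides powers of $\log K$, and $\lesssim$ hides absolute constants. We fix an action $a_0$ and set
$$\ell=\lceil10\log_2K\rceil,\quad J=\lceil\log_2K\rceil,\quad\Gamma=H+J,\quad D=H(J+1),$$
$$L=64\Gamma\ell^2,\quad\Lambda=4HL,\quad\kappa=\ell+5,\quad\beta=4H,\quad\Xi=9H\Gamma,$$
$$N=SH^2,\quad B=1+DL+D\kappa+2H\kappa,\quad T=\lceil K/(NB)\rceil.$$
A *bundle* consists of $N$ episodes, and a *round* consists of $NB$ consecutive episodes. Rounds are indexed by $t\in\mathbb Z$, and episodes outside $[K]$ are fictitious and have zero cost. We write $\bar c_t$ for the average of $c^k$ over round $t$. We assume $K\ge NB$, since otherwise the trivial bound $HK$ implies our theorem.

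## 3 Related Work

**Adversarial MDPs with bandit feedback.** Jin et al. (2020) proved the first $\sqrt K$ bound with unknown transitions, using occupancy measures. Li and Tsuchiya (2026) and Zhang (2026) reached the tabular minimax rate, including the dependence on $H$. Efficient $\sqrt K$ algorithms for linear MDPs are due to Kulkarni et al. (2026), Liu et al. (2026) and Levy et al. (2026).

Two of these works are close to ours in technique. Kulkarni et al. delay feedback on purpose. Levy et al. freeze each state on nested dyadic blocks and normalize by its visit count. Both control the resulting bias through the slow movement of the policy, which is unavailable here.

**Reductions to local learners.** Even-Dar et al. (2009) placed an experts algorithm at every state of a known MDP. Tiapkin et al. (2025) allow arbitrary local learners and unknown transitions, under full information. V-learning (Jin et al., 2021) uses local bandit learners when the model is fixed. Kash et al. (2024) ask explicitly for a reduction from RL to bandits. Theirs is fully decentralized, which ours is not, but it requires stochastic rewards, ergodicity and slowly changing learners.

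**Borrowed tools.** Using bonuses to move error from the comparator's state distribution to the agent's is due to Luo et al. (2021). Ending a trajectory optimistically goes back to R-max (Brafman and Tennenholtz, 2002). We handle delays with a pool of copies, as in Joulani et al. (2013). Lemma 1 is a corralling argument (Agarwal et al., 2017) that uses the dyadic thinning and amortized bonuses of Jin et al. (2023). Visiting longer time scales with geometrically smaller probability is familiar from randomized multilevel Monte Carlo (Rhee and Glynn, 2015).

## 4 Bandit Learners for MDPs

Regret is a sum of per-state regrets, weighted by the comparator's visitation frequencies. These weights are constant in time. A local learner, in contrast, gets feedback with an unknown probability that changes whenever an earlier learner changes. With arbitrary learners this probability may jump between $0$ and $1$ in step with the costs.

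Freezing the policy for $m$ episodes handles states that are visited with probability above $1/m$. However, it trades $\sqrt{mK}$ against $SK/m$, which leads back to $K^{2/3}$. We use all values of $m$ at once, through three constructions.

**Levels.** A *node* is a triple $x=(i,h,s)$ with *level* $i\in\{0,\dots,J\}$. At $x$ the agent either takes an action and moves to $(i,h+1,s')$, or *defers*. Deferring, written $\bot$, moves it to $(i+1,h,s)$ at no cost and without interacting with the MDP. Level-$J$ nodes always take $a_0$.

Let $P$ be the transition operator on nodes, with all functions equal to zero after step $H$. Unless stated otherwise, an episode starts at $x_i=(i,1,s_1)$ with probability $\mu_i\propto2^{-i}$. The learner at a node is the following extension of $\mathsf{Alg}$, constructed in Appendix D.

**Lemma 1 (Deferral).** *From $\mathsf{Alg}$ one can build a bandit algorithm $\mathsf{Alg}^+$ on $\mathcal A\cup\{\bot\}$ with the following property. Let the adversary also choose an arbitrary loss distribution on $[0,1]$ for $\bot$. With probability $1-O(K^2\delta)$, for all $n\le K/S$, the regret after $n$ interactions is at most $\rho^+\sqrt n$ against both $\pi_h^*(\cdot\mid s)$ and $\bot$. Here $\rho^+=O(\rho\ell^2)$.*

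The *stage* of $x$ is $r(x)=iH+h\in[D]$. Stages increase along every trajectory. A stage $r$ of level $i$ has *scale* $m_r=2^i$, and its *windows* are the intervals of rounds $(wm_r,(w+1)m_r]$, $w\in\mathbb Z$. We write $\mathrm{src}(W)$ for the union of the $L$ windows preceding $W$.

The algorithm assigns a distribution $\pi_t(x)$ to each node and round. It is constant on each window $W$ of the node's stage, where we denote it by $\pi_W(x)$.

**Plans.** To train a slow node, we will reach it using old policies of the earlier stages. Those old policies must themselves have low regret, so their reuse is built into the objective. Let
$$B_r=B-\sum_{r'\le r}\frac1{m_{r'}},\qquad\epsilon_r=\frac1{m_rB_{r-1}},\qquad\zeta_r=\prod_{r'>r}(1-\epsilon_{r'}).$$

A *plan* is a Markov chain $\tau=(t_0,\dots,t_D)$ of rounds. With probability $1-\epsilon_r$ it has $t_r=t_{r-1}$. Otherwise it *jumps at $r$*: $t_r$ is uniform on the $L$ stage-$r$ windows following the one that contains $t_{r-1}$. The policy $\pi_\tau$ uses $\pi_{t_{r(x)}}(x)$ at node $x$ and is charged the costs $\bar c_{t_D}$.

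Each step of this chain preserves counting measure on $\mathbb Z$. Since $1-\epsilon_r=B_r/B_{r-1}$ and $B_D\ge B-2H\ge B/2$,
$$B\Pr(\text{first jump at }r)=\frac1{m_r},\quad B\Pr(\text{no jump})=B_D,\quad\epsilon_r\le\frac2{Bm_r},\quad\zeta_r\ge\frac12.\tag{4.1}$$
The total displacement is at most $\Sigma=\sum_r(L+1)m_r\mathbb 1\{\text{jump at }r\}$. Long jumps are rare enough that
$$\mathbb E\Sigma\le2D(L+1)/B\le2.\tag{4.2}$$

**Bonuses.** In each round, one *monitor* bundle runs $\pi_t$. Let $y_t(x)$ indicate that it visits $x$. Let $\theta$ be the last round before $t$ with $y_\theta(x)=1$, or $0$ if there is none. For $t\in[T]$ define
$$\tilde b_t(x)=\min\Big\{1,\ \frac1T+\frac1{m_{r(x)}}\sum_{\theta<t'<t}b_{t'}(x)\Big\},\qquad b_t(x)=(1-y_t(x))\,\tilde b_t(x).\tag{4.3}$$
The bonus thus grows geometrically while the node is not visited. For $t\notin[T]$ it is zero.

For a sufficiently large absolute constant $c_0$, the regret allowance of level $i$ is
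$$\Delta_i=2^i\Delta_0,\qquad\Delta_0=c_0\,\Xi\rho^+\ell\sqrt{\Lambda LT}.$$
A level-$i$ node is *closed* as soon as its total bonus reaches $2\Delta_i$. From then on $\tilde b_t(x)=b_t(x)=0$, and every newly chosen distribution at $x$ is $\bot$. The bonus already issued will pay for the larger allowance of the next level. Level-$J$ nodes never close, because $2\Delta_J>T$.

## 5 Value Difference Lemma for Plans

Hold the distributions $\pi_t(x)$ and the bonuses fixed. Let $Q_t(x,u)$ be the cost-to-go of $\pi_\tau$ from $(x,u)$ under $\bar c_{t_D}$, averaged over a plan started at $t_{r(x)}=t$. Let $V_t(x)=Q_t(x,\pi_t(x))$. For $x=(i,h,s)$, let $V_t^*(x)$ be the value of $\pi^*$ from $(h,s)$ under $\bar c_t$.

The quantity $\nu(x)=(H-h)+(J-i)+1\le\Gamma$ decreases by one from each node to the next. Define the bonus value
$$U_t(x)=b_t(x)\nu(x)+(1-b_t(x))\,PU_t(x,\pi_t(x)).$$
By induction, $0\le U_t(x)\le\nu(x)$ and $PU_t(x,u)\le\nu(x)-1$. Finally, set
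$$F_t(x,u)=Q_t(x,u)-\beta(1-b_t(x))PU_t(x,u),$$
$$G(x,u)=\sum_{t\in\mathbb Z}\big(F_t(x,\pi_t(x))-F_t(x,u)\big),\qquad\Phi(x)=\sum_{t\in\mathbb Z}\big(V_t(x)-\beta U_t(x)-V_t^*(x)\big).$$
These sums have finitely many nonzero terms.

**Lemma 2 (Value difference).** *Let $x=(i,h,s)$. Let $u=\pi_h^*(\cdot\mid s)$, or $u=\bot$ with $i<J$. Then*
$$\Phi(x)\le G(x,u)-\beta\sum_tb_t(x)+P\Phi(x,u).$$

*Proof.* The plan is Markov and preserves counting measure, so
$$\sum_tQ_t(x,u)=\sum_t\big(\bar c_t(x,u)+PV_t(x,u)\big).$$
For both choices of $u$ we have $V_t^*(x)=\bar c_t(x,u)+PV_t^*(x,u)$. Since $\nu(x)\ge1+PU_t(x,u)$,
$$U_t(x)\ge b_t(x)+PU_t(x,u)+(1-b_t(x))\big(PU_t(x,\pi_t(x))-PU_t(x,u)\big).$$
Add and subtract $\sum_tQ_t(x,u)$ in $\Phi(x)$ and substitute these three relations. ∎

## 6 Policy Optimization in Adversarial MDPs

It remains to play plans with the right frequencies and to give each node unbiased feedback on $F_t$. Both are done by *tests*.

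**Tests.** Each stage $r$ and each of its windows $W$ has one test, which is a bundle that runs a single plan. The plan is drawn when $W$ starts, or at the outset if $W$ precedes round $1$:

- $t_0=\dots=t_{r-1}$ is uniform on $\mathrm{src}(W)$;
- $t_r$ is independent and uniform on $W$;
- the remaining rounds follow the chain.

Let $r^+\ge r$ be the stage of the last jump, and let $W^+$ be the stage-$r^+$ window containing $t_D$. The test is *assigned* to $(r^+,W^+)$, and it *finishes* when $W^+$ ends.

**Slots.** Round $t$ has $B$ slots, each holding one bundle.

- One slot holds the monitor.
- $DL$ slots hold *scouts*, which run $\pi_t$. There is one scout for each $(r,W)$ with $t\in\mathrm{src}(W)$.
- Each stage $r$ has a *lane* of $\kappa$ slots. The lane is *active* in one uniformly random round of each stage-$r$ window $W$, and runs $\pi_t$ in the others. When active, it runs the tests assigned to $(r,W)$. Its first slot is reserved for the test of $(r,W)$ itself, and tests that do not fit are dropped. Unused slots hold *fillers*, which run $\pi_t$ starting at the level of $r$.
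- $2H\kappa$ *balancing* slots run $\pi_t$ with starting level drawn from
$$\mu_i'=\mu_i+\frac{\mu_i\sum_{i'}e_{i'}-e_i}{2H\kappa},\qquad e_i=\sum_{r\text{ of level }i}\Big(\frac\kappa{m_r}-B\epsilon_r\zeta_r\Big).$$

The vector $\mu'$ is a distribution because $0\le e_i\le H\kappa2^{-i}\le2H\kappa\mu_i$.

**Feedback.** A stage-$r$ node $x$ *accepts* the test of $(r,W)$ if the test visits $x$ and no scout of $(r,W)$ from a round before $t_0$ visits $x$.

In that case, take the first episode that visits $x$, in the bundle's own numbering rather than in order of play. Let $x^1,x^2,\dots$ be the nodes that follow $x$ in it, and let $\chi$ indicate that the plan has no jump after stage $r$. Define
$$\hat U_t=\sum_jb_t(x^j)\nu(x^j)\prod_{j'<j}(1-b_t(x^{j'})),$$
$$Y=\frac1\Xi\Big(\text{total cost of the episode}+2\beta\Gamma-\frac{\beta\chi}{\zeta_rm_r}\sum_{t\in W}(1-b_t(x))\hat U_t\Big)\in[0,1].\tag{6.1}$$

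> **Algorithm 1: Black-Box Policy Optimization**
>
> Every distribution not announced below equals $a_0$. For $t=1,\dots,T$:
>
> 1. *Announcement.* For each node $x$ of stage $r$ and each stage-$r$ window $W$ starting at round $t+\Lambda m_r$:
>    - If $x$ is closed, set $\pi_W(x)=\bot$.
>    - Otherwise, if $x$ has level below $J$ and $W\subseteq[T]$, reserve a free copy of $\mathsf{Alg}^+$ belonging to $x$, creating one if none is free. Set $\pi_W(x)$ to its current distribution, and call $W$ *live* for $x$.
> 2. *Scheduling.* For each stage with a window starting at $t$, draw the test's plan and the lane's active round.
> 3. *Rollouts.* Match the $NB$ episodes in the slots to the episodes of round $t$ by a uniformly random bijection, and play them.
> 4. *Bonuses.* Compute $b_t$ by (4.3) and close the nodes that reach their threshold.
> 5. *Policy improvement.* Consider each test $(r,W)$ that finishes now and each stage-$r$ node $x$ for which $W$ is live. If $x$ accepts, give the reserved copy the choice made at $x$, its side observation, and $Y$. In either case, free the copy.

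**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{Regret}(K;\pi^*)\le\tilde O\big(H^{13/2}\rho\sqrt{SK}\big).$$
*In particular, bandit regret $R(n)\ge\sqrt n$ with $R(n)/\sqrt n$ nondecreasing gives $\tilde O(H^{13/2}S\,R(K/S))$.*

*Proof sketch.* The full proof is in Appendices A–C. The schedule plays plans with exactly their nominal frequencies, which gives
$$\mathrm{Regret}(K;\pi^*)\le\underbrace{NB\,\mathbb E\sum_i\mu_i\Phi(x_i)}_{\text{(i)}}+\underbrace{NB\beta\,\mathbb E\sum_{i,t}\mu_iU_t(x_i)}_{\text{(ii)}}+O(1).\tag{6.2}$$

**Term (i): local regret.** If the policies of $\mathrm{src}(W)$ reach $x$ often enough, then $x$ accepts with probability almost exactly $1/(Lm_r)$, however those policies fluctuate. Its learner therefore sees a uniform sample of such windows. In the remaining windows the bonus is mostly equal to $1$, which pays for the missing feedback. Applying Lemma 2 with $u=\bot$ at closed nodes and $u=\pi^*$ elsewhere gives $\Phi(x_i)\le H\Delta_i$.

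**Term (ii): bonuses collected.** A level-$i$ node issues about $2^i\Delta_0$ in bonuses at most. The agent collects only about a $1/(2^iN)$ fraction, because a visit resets the bonus. ∎

**Remark 6.1 (Computation).** The reduction only samples from stored distributions and calls the update routine of $\mathsf{Alg}$. Its remaining work is polynomial in $S,H,K$ and does not depend on $\mathcal A$. It therefore preserves computational efficiency and oracle efficiency.

## 7 Structured Action Sets

**Corollary 1.** *Up to a factor $\tilde O(H^{13/2})$, the following regret bounds hold against every $\pi^*$.*

1. *Finite actions: $\sqrt{SAK}$, where $A=|\mathcal A|$.*
2. *Contexts: $\sqrt{SAK\log|\Pi|}$. Here each visit to $(h,s)$ reveals a context from a fixed unknown distribution, and the agent picks one of $A$ arms. Costs and transitions depend arbitrarily on the context and the arm. The comparator uses any rule from a finite class $\Pi$ at each $(h,s)$.*
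3. *Lipschitz actions: $S^{1/(d+2)}K^{(d+1)/(d+2)}$ for fixed $d$. Here $\mathcal A=[0,1]^d$, and the mean costs and the transitions (in total variation) are $1$-Lipschitz in the action.*
4. *General classes: $\sqrt{dSK\log|\mathcal A|}$. Here $\mathcal A$ is finite, and the one-step problems lie in a known class whose convex hull has decision-estimation coefficient $\mathrm{dec}_\gamma\le d/\gamma$ for all $\gamma>0$, with $d\ge1$.*

*Proof.* Against adaptive adversaries, EXP3-IX and EXP4-IX have regret $\tilde O(\sqrt{An})$ and $\tilde O(\sqrt{An\log|\Pi|})$ with probability $1-\delta$ (Neu, 2015). Let the adversary draw the context and a loss for every arm beforehand. Azuma's inequality then transfers these bounds to mean losses. This gives item 1. It also gives item 2, with $\mathcal A=\Pi$ and the context as $O$.

For item 3, run EXP3-IX on a grid of width $(K/S)^{-1/(d+2)}$. For item 4, Foster et al. (2022, Theorem 2.1) give, for each $\gamma$, an algorithm with regret $O(n\,\mathrm{dec}_\gamma+\gamma\log(|\mathcal A|/\delta))$ with probability $1-\delta$ against adaptive adversaries. In each case apply Theorem 1. ∎

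Item 2 makes no realizability assumption. Item 4 covers costs and transitions that are linear in $d$ action features, for which $\mathrm{dec}_\gamma=O(d/\gamma)$ (Foster et al., 2021). Viewed as a linear MDP, that problem has dimension $Sd$, and the bound of Levy et al. (2026) scales as $(Sd)^{7/4}\sqrt K$.

**Proposition 1.** *Let $K\ge8S$. Suppose that under some prior over stochastic bandit problems, every algorithm has expected regret at least $R_0$ after $\lfloor K/2S\rfloor$ interactions. Then every agent has regret at least $SR_0/2$ on some two-step MDP built from these problems.*

*Proof.* Let the first step be free and lead to a uniformly random state. Place an independent draw from the prior at each state. By Chebyshev's inequality, each state is visited at least $K/2S$ times with probability at least $1/2$, independently of the agent and of the draws. Observations at other states carry no information about its problem, and each visit has nonnegative expected regret. Hence each state contributes at least $R_0/2$. ∎

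The dependence on $S$ and $K$ in Theorem 1 is therefore optimal whenever $R$ matches the stochastic lower bound for the bandit class, as it does in items 1 and 3.

## 8 Discussion

**Local learning vs. model learning.** With finitely many states, neither an estimable transition model nor a stable update rule is needed for rate-optimal learning. Learnability of the one-step problems suffices. Any future improvement in high-probability bounds for a class of adversarial bandits carries over to the corresponding MDPs.

**Limitations.** The factor $H^{13/2}$ is much larger than the tabular optimum $H^{3/2}$, so specialized algorithms remain better for small finite action sets. Our bound holds in expectation and requires knowing $\rho$. The proof also uses that the costs are fixed in advance. Whether a rate-preserving reduction exists against an adaptive cost adversary remains open.

## References

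- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT 2017.
- Brafman, Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR 2002.
- Even-Dar, Kakade, Mansour. Online Markov decision processes. Math. Oper. Res. 2009.
- Foster, Kakade, Qian, Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Foster, Rakhlin, Sekhari, Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.
- C. Jin, T. Jin, Luo, Sra, Yu. Learning adversarial MDPs with bandit feedback and unknown transition. ICML 2020.
- C. Jin, Liu, Wang, Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- T. Jin, Liu, Rouyer, Chang, Wei, Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
- Joulani, György, Szepesvári. Online learning under delayed feedback. ICML 2013.
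- Kash, Reyzin, Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. ALT 2024.
- Kulkarni, Nguyen, Chang, Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Levy, Rosenberg, Cohen, Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- Li, Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Liu, Wei, Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Luo, Wei, Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS 2021.
- Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
- Rhee, Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 2015.
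- Shani, Efroni, Rosenberg, Mannor. Optimistic policy optimization with bandit feedback. ICML 2020.
- Tiapkin, Chzhen, Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS 2025.
- Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A Additional Notation and Timing

Let $q_t(x)$ be the probability that one episode of $\pi_t$, started from $\mu$, visits $x$. Let $\psi_t(x)=1-(1-q_t(x))^N$ be the corresponding probability for a bundle.

We analyze an *ideal process* that differs from Algorithm 1 in two ways. First, it continues at zero cost after episode $K$, so that all tests finish. Second, a test that does not fit in its lane is run on extra episodes, whose indices are drawn independently and uniformly from the lane's active round. The two processes agree on the real episodes unless some lane overflows.

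Give every bundle its own independent randomness. Generate an episode by first drawing its nodes and actions, and then its costs and observations given these. The first part uses only $p$, so it is independent of the episode's index.

The *public record* consists of the announcements, the monitor visits and the bonuses. "At the end of $W$" means between steps 4 and 5 of the last round of $W$.

**Lemma 3 (Timing).** *Let $W$ be a stage-$r$ window.*

*(a) Every distribution that the test of $(r,W)$ could use is fixed before $W$ starts.*

*(b) The policy of the fillers of $(r,W)$ is fixed before any plan that could be assigned to $(r,W)$ is drawn.*

*(c) The public record up to the end of $W$ is unaffected by the plan of the test of $(r,W)$, by the active round of $(r,W)$, and by the trajectories of that test and its scouts.*

*Proof.* Let $w$ be the first round of $W$. For every stage $r'$,
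$$\sum_{r''\le r'}(L+1)m_{r''}\le2H(L+1)m_{r'}\le3HLm_{r'}.$$

(a) Stages below $r$ use round $t_0<w$. A stage $r'\ge r$ uses a round $t_{r'}\le w+3HLm_{r'}$. Its distributions are announced at least $4HLm_{r'}$ rounds ahead, or equal $a_0$.

(b) A plan that can be assigned to $(r,W)$ belongs to a window starting at round $w-3HLm_r$ or later. Fillers use only nodes of scale at least $m_r$, whose distributions on $W$ are fixed by round $w-4HLm_r$ or equal $a_0$.

(c) The scouts, the test, and the other tests in this lane are first read in step 5, after the end of $W$. The copies reserved for $W$ stay reserved at least until then. The test either takes its reserved slot or is assigned to a window starting after $W$, so it displaces no other test during $W$. Fillers are never read. The bijection in step 3 does not depend on the contents of the slots. ∎

Given the earlier part of a test's plan and $(r^+,W^+)$, the round $t_D$ is uniform on $W^+$. The policy $\pi_\tau$ depends on $t_D$ only through $W^+$, because windows are nested. Consequently:

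$$\text{running a test in its lane's active round instead of round }t_D\text{ preserves the joint law of its policy and its round.}\tag{A.1}$$

## B Feedback and Failure Events

### B.1 The feedback is unbiased

Fix a node $x=(i,h,s)$ with $i<J$, of stage $r$ and scale $m$. Fix $u\in\{\pi_h^*(\cdot\mid s),\bot\}$. For a live window $W$, let $I_W$ indicate that $x$ accepts, and put
$$g_W=\frac1m\sum_{t\in W}\big(F_t(x,\pi_W)-F_t(x,u)\big),\qquad\omega_W=1-\prod_{t\in\mathrm{src}(W)}(1-\psi_t(x)).$$

On acceptance, let $k$ be the index of the selected episode, and let $Q^{\tau,k}$ be the cost-to-go of $\pi_\tau$ under $c^k$. Define
$$\hat g_W=\big(Q^{\tau,k}(x,\pi_W)-Q^{\tau,k}(x,u)\big)-\frac{\beta\chi}{\zeta_rm}\sum_{t\in W}(1-b_t(x))\big(PU_t(x,\pi_W)-PU_t(x,u)\big).$$
Otherwise set $\hat g_W=0$. Both $|g_W|$ and $|\hat g_W|$ are at most $\Xi$. Let $\mathcal H_W$ be the full history when $W$ is announced.

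**Lemma 4.** *(a) Each copy of $\mathsf{Alg}^+$ at $x$ faces an adversary allowed by Lemma 1. Its regret against $u$ on an accepted window $W$ is $\hat g_W/\Xi$.*

*(b) For a live window $W$,*
$$\mathbb E[I_W\mid\mathcal H_W]\le\frac1{Lm},\qquad\mathbb E\big[Lm\,I_W\hat g_W-\omega_Wg_W\mid\mathcal H_W\big]=0.$$

*Proof.* (a) Acceptance and the choice of episode depend on the test's trajectories only up to their arrival at stage $r$. Nothing reads the rest of the selected episode before the test finishes, so we may generate that part last.

Condition on everything else at that time. The choice at $x$ then has law $\pi_W(x)$. This is still the copy's current distribution, because the copy has been reserved.

If the choice is an action, (6.1) has the form $C/\Xi+Z$. Here $C$ is the cost at step $h$, and $Z\in[0,1-1/\Xi]$ has a law that depends only on the next state. This is a one-step problem. For a fictitious episode the same holds with $\alpha=0$.

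When $\chi=1$, the continuation follows $\pi_t$ for every $t\in W$, since later stages have scale at least $m$. So the mean of $\hat U_t$ given a choice $u'$ is $PU_t(x,u')$. The cost incurred before $x$ does not depend on the choice and cancels in the regret.

(b) Let $\mathcal P^-$ be generated by $\mathcal H_W$ and the public record before $W$ starts. Let $\mathcal P$ be generated by $\mathcal H_W$ and the public record up to the end of $W$. The scouts of $(r,W)$ run after the announcement, because $\Lambda>L$.

By Lemma 3(c), given either $\sigma$-field, the plan has its original law and the scouts visit $x$ independently with probabilities $\psi_t(x)$. The test follows $\pi_{t_0}$ below stage $r$, so it visits $x$ independently with probability $\psi_{t_0}(x)$. Hence, given also $(t_r,\dots,t_D)$, the acceptance probability is
$$\frac1{Lm}\sum_{t\in\mathrm{src}(W)}\psi_t(x)\prod_{t'\in\mathrm{src}(W),\,t'<t}(1-\psi_{t'}(x))=\frac{\omega_W}{Lm}.$$
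This proves the first claim. For the second, treat the two parts of $\hat g_W$ separately.

For the bonus part, condition on $\mathcal P$. Only $I_W$ and $\chi$ remain random, and $\mathbb E[I_W\chi\mid\mathcal P]=\omega_W\zeta_r/(Lm)$. This matches the bonus part of $\omega_Wg_W$.

For the cost part, condition on $\mathcal P^-$, which by Lemma 3(a) fixes every policy involved. The active round and the bijection are independent of the plan and of the node trajectories of the test and its scouts. So on acceptance, $k$ is uniform over the episodes of $W^+$. By (A.1), averaging over $k$ and $(t_r,\dots,t_D)$ gives
$$\frac{\omega_W}{Lm}\cdot\frac1m\sum_{t\in W}\big(Q_t(x,\pi_W)-Q_t(x,u)\big).$$
This matches the cost part of $\omega_Wg_W$. ∎

### B.2 Failure events

We use two standard inequalities, each valid with probability at least $1-\delta$. Indicators $X_j$ with conditional means $\bar X_j$ satisfy
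$$\sum_jX_j\le2\sum_j\bar X_j+\ell,\tag{B.1}$$
because $\exp(\sum_jX_j-(e-1)\sum_j\bar X_j)$ has mean at most $1$. By Freedman's inequality, $n$ martingale differences bounded by $z$, with conditional variances at most $v$, have a sum that is $O(\sqrt{nv\ell}+z\ell)$.

**Lemma 5 (Good event).** *With probability $1-O(K^{-6})$, the following hold for all nodes and both choices of $u$.*

1. *No lane overflows in a window starting in $[T]$.*
2. *Each node creates at most $2\Lambda$ copies.*
3. *Each copy satisfies the bound of Lemma 1.*
4. *For each copy and each $n\le T$, its first $n$ windows satisfy*
$$\sum_WI_W\le\frac{2n}{Lm}+\ell,\qquad\sum_W(\omega_Wg_W-Lm\,I_W\hat g_W)\lesssim\Xi\big(\sqrt{Lmn\ell}+Lm\ell\big).$$
5. *Each live window satisfies $\sum_{t\in\mathrm{src}(W)}y_t(x)\le2\sum_{t\in\mathrm{src}(W)}\psi_t(x)+\ell$.*

*Proof.* (1) By (4.1), the expected number of tests with any given plan is $B$ times its probability under the chain started at its $t_0$. Since the chain preserves counting measure, the expected number assigned to $(r,W)$ is $Bm_r\epsilon_r\zeta_r\le2$. Plans are independent, so (B.1) bounds this number by $\ell+4=\kappa-1$.

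(2) At an announcement, at most $\Lambda$ copies are reserved for windows that have not ended. A test finishes at most $\Sigma$ rounds after its own window ends, and this lag is a multiple of $m$. So the expected number of ended windows with unfinished tests is at most $\mathbb E\Sigma/m\le2$, by (4.2). By (B.1), at most $\Lambda+\ell+5\le2\Lambda$ copies are needed.

(3) This follows from Lemmas 1 and 4(a), since a copy has at most $T\le K/S$ interactions.

(4) A copy is reserved again only after its previous test has finished. By Lemma 4(b), the summands $\omega_Wg_W-Lm\,I_W\hat g_W$ along one copy are therefore martingale differences. They are bounded by $2Lm\Xi$ and have conditional variance at most $4Lm\Xi^2$. Apply Freedman's inequality to them, and (B.1) to the $I_W$.

(5) This is (B.1).

There are at most $SD\le K$ nodes, each with at most $K$ windows and $K$ copies. A union bound gives failure probability $O(K^4\delta)$. ∎

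## C Regret Analysis: Proof of Theorem 1

*Proof.* We use Lemmas 6–8 below. The comparator's total cost is $NB\sum_tV_t^*(x_i)$ for every $i$, so Lemma 6 gives (6.2).

On the good event we claim that
$$\Phi(i,h,s)\le(H-h+1)\Delta_i.$$
We argue by downward induction on the stage. If $x$ never closes, apply Lemmas 2 and 7 with $u=\pi_h^*(\cdot\mid s)$. Since $\beta=4H$,
$$\Phi(x)\le\Delta_i-H\sum_tb_t(x)+(H-h)\Delta_i\le(H-h+1)\Delta_i.$$
If $x$ closes, then $\sum_tb_t(x)\ge2\Delta_i$. The same lemmas with $u=\bot$ give
$$\Phi(x)\le\Delta_i-2H\Delta_i+H\Delta_{i+1}=\Delta_i.$$

Outside the good event, $\Phi(x_i)\le\sum_tV_t(x_i)\le HT$. Since $\mu_i\Delta_i\le\Delta_0$, Term (i) is at most $NB(J+1)H\Delta_0+O(1)$. By Lemma 8 and $N=SH^2$, Term (ii) is $NB\cdot\tilde O(H\Delta_0)$.

Finally, $\Delta_0=\tilde O(H^{7/2}\rho\sqrt T)$, $T\le2K/(NB)$ and $NB=\tilde O(SH^4)$. Therefore
$$\mathrm{Regret}(K;\pi^*)\le\tilde O\big(H^{9/2}\rho\sqrt{NBK}\big)=\tilde O\big(H^{13/2}\rho\sqrt{SK}\big).\qquad∎$$

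**Lemma 6 (Cost of the schedule).** *The expected total cost of Algorithm 1 is*
$$NB\,\mathbb E\sum_{t\in\mathbb Z}\sum_i\mu_iV_t(x_i)+O(1).$$

*Proof.* Work in the ideal process. Count the fillers of an active lane as $\kappa$ minus the number of assigned tests, even if this is negative. These conventions matter only on an overflow, which has probability at most $K^2\delta$. All the sums involved are $O(K^5)$, so the error is $O(1)$.

By the random bijection, an episode placed in round $t$ has expected cost equal to the value of its policy under $\bar c_t$.

*Plans with a jump.* By Lemma 3(a), a test's plan is independent of the distributions it could use. Summed over $W$, the stage-$r$ tests give weight $1/(Lm_r^2)$ to each pair $(t_0,t_r)$ that a stage-$r$ jump can connect, and then follow the chain. By (4.1), this weight is $B$ times the probability that the chain started at $t_0$ first jumps at $r$ and lands at $t_r$. By (A.1), the tests therefore contribute exactly the part of the claimed sum that comes from plans with a jump.

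*Plans without a jump.* Let $v_t(i)$ be the value of $\pi_t$ from $x_i$ under $\bar c_t$. Every bundle in round $t$ other than a test runs $\pi_t$. Whether a lane is inactive is independent of $\pi_t$, by Lemma 3(c). The number of level-$i$ fillers is independent of $v_t(i)$, by Lemma 3(b). So these bundles cost $N\sum_iw_i\,\mathbb Ev_t(i)$ in expectation, where $Nw_i$ is the expected number of their episodes that start at level $i$.

A round holds $\sum_r1/m_r$ tests in expectation, so $\sum_iw_i=B_D$. Fillers contribute $e_i$ to $w_i$. Together with the balancing slots they contribute $(2H\kappa+\sum_{i'}e_{i'})\mu_i$. All remaining bundles start from $\mu$. Hence $w_i=B_D\mu_i$, which by (4.1) is the weight of the plans without a jump. ∎

**Lemma 7 (Local regret).** *Let $x=(i,h,s)$. Let $u=\bot$ if $x$ closes, and $u=\pi_h^*(\cdot\mid s)$ otherwise. On the good event,*
$$G(x,u)\le\Delta_i+3H\sum_tb_t(x).$$

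*Proof.* Let $m=2^i$. Each summand of $G(x,u)$ is at most $H+\beta\Gamma\le5H\Gamma$ in absolute value, and at most $H$ when $b_t(x)=1$. Rounds $t>T$ contribute nothing. Rounds $t\le0$ contribute at most $H\sum_{t\le0}\Pr(\Sigma\ge1-t)\le2H$, by (4.2).

If $\Lambda Lm^2>T$, which includes the case $i=J$, then
$$G(x,u)\le\Xi T+2H\le2\Xi m\sqrt{\Lambda LT}\le\Delta_i.$$
Assume from now on that $\Lambda Lm^2\le T$.

Windows announced after $x$ closes contribute zero, since they play $u=\bot$. The other rounds of $[T]$ outside live windows lie in the first $\Lambda$ windows or in a final incomplete one. They contribute at most $\Xi(\Lambda+1)m$. The live windows contribute
$$m\sum_W\omega_Wg_W+m\sum_W(1-\omega_W)g_W.\tag{C.1}$$

*The first sum.* There are at most $T/m$ live windows, shared among at most $2\Lambda$ copies. By item 4 of Lemma 5, the number of acceptances is at most
$$\frac{2T}{Lm^2}+2\Lambda\ell\lesssim\frac{\ell T}{Lm^2}.$$
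Item 3 and the Cauchy–Schwarz inequality over copies give
$$Lm\sum_WI_W\hat g_W\lesssim Lm\,\Xi\rho^+\sqrt{\frac{\Lambda\ell T}{Lm^2}}=\Xi\rho^+\sqrt{\Lambda LT\ell}.$$
Summing the second bound of item 4 over copies gives
$$\sum_W(\omega_Wg_W-Lm\,I_W\hat g_W)\lesssim\Xi\big(\sqrt{\Lambda LT\ell}+\Lambda Lm\ell\big).$$
Since $\Lambda Lm\le\sqrt{\Lambda LT}$, the first term of (C.1) is $O(m\,\Xi\rho^+\ell\sqrt{\Lambda LT})$.

*The second sum.* At most $\Lambda+1$ live windows end after $x$ closes, and they contribute at most $\Xi(\Lambda+1)m$. Windows with $\sum_{t\in\mathrm{src}(W)}\psi_t(x)\ge\ell$ have $1-\omega_W\le e^{-\ell}\le\delta$, and they contribute at most $\Xi T\delta$. Call the remaining live windows *dry*.

For a dry window $W$, item 5 shows that the monitor visits $x$ in at most $3\ell$ rounds of $\mathrm{src}(W)$. By (4.3), as long as $x$ is not closed, its bonus in the $j$-th consecutive round without a visit is
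$$\min\{1,(1+1/m)^{j-1}/T\}.$$
This equals $1$ for $j\ge m\ell$. Hence the interval $\mathrm{src}(W)\cup W$ contains at most $(3\ell+1)m\ell+m\le4\ell^2m$ rounds with $b_t(x)<1$. That is at most a $1/(16\Gamma)$ fraction of the interval.

Let $\Omega$ be the union of these intervals over all dry windows. A finite family of intervals has a subfamily with the same union that covers each point at most twice. So at most $|\Omega|/(8\Gamma)$ rounds of $\Omega$ have $b_t(x)<1$.

Let $n_1$ be the number of rounds of $\Omega$ with $b_t(x)=1$. Then $|\Omega|\le2n_1$, and the dry windows contribute at most
$$Hn_1+5H\Gamma\cdot\frac{n_1}{4\Gamma}\le3H\sum_tb_t(x).$$

Since $\Lambda\le T$, all other contributions are $O(m\,\Xi\rho^+\ell\sqrt{\Lambda LT})$, with constants that do not depend on $c_0$. Their sum is at most $\Delta_i$ when $c_0$ is large enough. ∎

**Lemma 8 (Bonus term).** $\displaystyle\mathbb E\sum_{i,t}\mu_iU_t(x_i)\le\frac{4\Gamma SD\Delta_0}N.$

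*Proof.* Unrolling the definition of $U_t$ gives $\sum_i\mu_iU_t(x_i)\le\Gamma\sum_xq_t(x)b_t(x)$.

Fix a node $x$ of level $i$ and omit it from the notation. Both $q_t$ and $\tilde b_t$ are determined before the rollouts of round $t$. Using $Nq(1-q)^N\le1-(1-q)^N$,
$$\mathbb E[q_tb_t]=\mathbb E\big[q_t(1-q_t)^N\tilde b_t\big]\le\frac1N\,\mathbb E[y_t\tilde b_t].$$
The sums in (4.3) for different rounds with $y_t=1$ run over disjoint intervals. The total bonus of $x$ is at most $2\Delta_i+1$. Therefore
$$\sum_ty_t\tilde b_t\le1+2^{-i}(2\Delta_i+1)\le4\Delta_0.$$
Summing over the $SD$ nodes completes the proof. ∎

## D Proof of Lemma 1

By doubling, it suffices to treat a known horizon $n\le K/S$ and to bound the regret on every prefix by $O(\rho\ell^2\sqrt n)$.

**Construction.** A master runs EXP3-IX on two arms, "act" and "defer". Let $w_j>0$ be its probability of acting in interaction $j$. The *class* of the interaction is $\lambda=\lceil\log_2(1/w_j)\rceil$, so that $2^{-\lambda}\le w_j<2^{1-\lambda}$.

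Each class $\lambda\le\ell$ has its own instance of $\mathsf{Alg}$, which supplies a distribution $\pi_j$. Larger classes use $\pi_j=a_0$. The output of $\mathsf{Alg}^+$ is $\pi_j$ with probability $w_j$ and $\bot$ otherwise. After acting in a class $\lambda\le\ell$, it forwards the outcome to that class's instance with probability $2^{-\lambda}/w_j$.

Set $\sigma_j=1$ if $\lambda>\ell$, or if $j$ is among the first
$$n_\lambda=\big\lceil2^\lambda(\rho+2\sqrt\ell)\sqrt n\big\rceil$$
interactions of its class. Otherwise set $\sigma_j=0$. The master receives loss $Y_j/2$ when it acts and $(Y_j+\sigma_j)/2$ when it defers.

**Analysis.** All sums below run over a fixed prefix. Write $\pi^*$ for $\pi_h^*(\cdot\mid s)$.

An interaction of class $\lambda\le\ell$ is forwarded with probability exactly $2^{-\lambda}$. Given that it is forwarded, its action has law $\pi_j$. Assumption 1 and Azuma's inequality give
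$$2^{-\lambda}\sum_{j\text{ of class }\lambda}\big(f_j(\pi_j)-f_j(\pi^*)\big)\le\rho\sqrt n+2\sqrt{n\ell}.$$
So the regret within such a class is at most $n_\lambda$. In every class it is also at most the number of interactions. Therefore
$$\sum_jf_j(\pi_j)\le\sum_j\big(f_j(\pi^*)+\sigma_j\big).\tag{D.1}$$

Let $z_j=w_jf_j(\pi_j)+(1-w_j)f_j(\bot)$ be the mean loss of $\mathsf{Alg}^+$. With two arms and an adaptive adversary, EXP3-IX has regret $O(\ell\sqrt n)$ with probability $1-\delta$ (Neu, 2015, Theorem 1). This applies to a prefix by padding with zero losses, and to mean losses by Azuma's inequality. Thus
$$\sum_j\big(z_j+(1-w_j)\sigma_j\big)\le\min\Big\{\sum_jf_j(\pi_j),\ \sum_j\big(f_j(\bot)+\sigma_j\big)\Big\}+O(\ell\sqrt n).$$

Combining this with (D.1), for both $u\in\{\pi^*,\bot\}$,
$$\sum_j\big(z_j-f_j(u)\big)\le\sum_jw_j\sigma_j+O(\ell\sqrt n).$$
Finally,
$$\sum_jw_j\sigma_j\le n2^{-\ell}+\sum_{\lambda\le\ell}2^{1-\lambda}n_\lambda=O(\rho\ell^2\sqrt n).$$
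A union bound over doubling phases, classes and prefixes gives failure probability $O(K^2\delta)$. ∎
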